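# Emergent Communication Against an Adaptive Nature: A Delay Threshold for Large Message Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Can two agents learn to communicate when nature watches everything they do? In the online Lewis signaling game with $N$ states and $2\le M<N$ messages, Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab proved that an adaptive nature forces communication regret $\frac{M-1}{2M+2}T$. We determine how far this impossibility extends. First, its constant is exactly optimal. Second, if the receiver may wait one round before guessing each state, regret remains linear for $M\ge20$, with optimal per-round rate $\Theta(1/\sqrt M)$. Third, if the receiver may wait two rounds and $M$ exceeds a (very large) absolute constant, regret $\mathcal O(T^{2/3}(M\log_M N)^{1/3})$ is achievable for every $N$. For such $M$ and $N=M+1$, the instance behind the original lower bound, deterministic agents with delay two have regret $\mathcal O(M\log M)$ on every sequence, whatever the horizon. The agents agree on a protocol beforehand but share no randomness.

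## 1 Introduction

A language with fewer words than meanings has to leave some meanings out. Ananthakrishnan et al. [a] study how a sender and a receiver can learn online which ones to leave out. Their algorithms have sublinear regret when the states are chosen obliviously. Their Theorem A.2 explains this restriction: an adaptive nature can always present a state that the current language fails to express with probability at least one half.

That argument requires the receiver to interpret each message immediately. Listeners often hear a few more words first, which raises the following question.

> *How long must the receiver wait before an adaptive nature can no longer force linear regret?*

We make one change to the game: each state is guessed $d$ rounds after it appears. The sender still has one message per state, nature sees the entire transcript, and the benchmark is still the best fixed encoder-decoder pair.

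| Delay | Lower bound on regret | Upper bound on regret | Range |
|---|---|---|---|
| 0 | $\frac{M-1}{2M+2}T$ (known) | $\frac{M-1}{2M+2}T+o(T)$ (Thm. 4.3) | $2\le M<N$ |
| 1 | $\Omega(T/\sqrt M)$ (Thm. 5.1) | $\mathcal O(T/\sqrt M)$ (Thm. 5.1) | $20\le M<N$, $T$ large |
| 2 | | $\mathcal O(T^{2/3}(M\log_MN)^{1/3})$ (Thm. 5.2) | $M_0\le M<N$ |
| 2 | | $\mathcal O(M\log M)$, deterministic (Thm. 5.3) | $M\ge M_0$, $N=M+1$ |

Table 1: Regret against an adaptive nature. $M_0$ is an absolute constant.

We begin by showing that Theorem A.2 cannot be improved in its own model. We then prove a new lower bound for delay one, which holds for all randomized agents and is tight up to a constant factor.

Our main result is a construction showing that no linear lower bound holds at delay two once $M\ge M_0$. For such $M$, the least delay permitting sublinear regret is therefore exactly two, however many states there are. When $N=M+1$ the regret is even bounded. Without delay, uniformly random states already force regret $\Omega(\sqrt T)$ in that game.

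## 2 Model and Preliminaries

The states are $[N]$ and the messages are $[M]$, with $2\le M<N$. In the game with *delay* $d$, round $t\in[T]$ proceeds as follows.

1. Nature chooses $\omega_t$, knowing all earlier states, messages and guesses.
2. The sender observes $\omega_t$ and sends one message.
3. If $t>d$, the receiver guesses $\omega_{t-d}$. Both agents observe the reward, which is $1$ for a correct guess and $0$ otherwise.

The last $d$ states are never guessed. The agents may agree on a protocol for the given $M,N,T$, as in the "initial setup" of Ananthakrishnan et al. [a]. Their random coins are private and independent.

**Definition 2.1** (Communication regret). With $H_T$ the number of correct guesses, let
$$R_T=\max_{|S|=M}\sum_{t=1}^T\mathbb 1\{\omega_t\in S\}-H_T,\qquad \delta_d(M,N)=\limsup_{T\to\infty}\frac1T\inf_{\text{agents}}\sup_{\text{nature}}\mathbb E[R_T].$$

The best fixed encoder-decoder pair recovers a set of $M$ states, so this is the original benchmark. We write $\ell=\lceil\log_MN\rceil$.

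### 2.1 Background on Online Learning

We use one external result [Zinkevich, 2003]. Given $P$ linear rewards with gradients of Euclidean norm at most $G$, online gradient ascent on a compact convex set of diameter $\rho$ has regret at most $\rho G\sqrt P$.

## 3 Related Work

The closest result is Theorem A.2 of Ananthakrishnan et al. [a]. Their subsequent algorithms for assistance games [b] also assume an oblivious nature. Bubeck et al. [2019] prove a similar impossibility for two bandit players without shared randomness.

Limited-delay coding of individual sequences [Linder and Lugosi, 2001, Weissman and Merhav, 2002, György and Neu, 2014] uses randomized codes against a sequence fixed in advance. Asnani and Weissman [2013] study finite lookahead for stochastic sources. The idea that a wrong guess can carry information appears in Gossner et al. [2006], whose informed player knows the whole future.

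Our codes descend from arithmetic coding [Rissanen and Langdon, 1979]. Their "demands" play the role of the approximate eigenvectors of Adler et al. [1983]. Dodis et al. [2010] give a local change of base from $M+1$ symbols to $M$ that exhibits the same $\sqrt M$ scale as our delay-one upper bound.

The reduction in Section 4 follows the approachability principle of Blackwell [1956] and uses the fractional caches of Paschos et al. [2019]. Theorem 5.3 uses exponential weights [Freund and Schapire, 1997].

## 4 Warmup: the exact regret without delay

We first separate learning from coding. A *weight vector* is a vector $w\in(0,1]^N$ with $\sum_xw(x)=M$. For a set $a$ of states, $w(a)$ denotes its total weight.

**Definition 4.1** (Serving a weight vector). A protocol *$\delta$-serves* $w$ if, for every length $L$ and every adaptive nature,
$$\mathbb E[H_L]\ge\mathbb E\Big[\sum_{t\le L}w(\omega_t)\Big]-\delta L-4 .$$

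**Proposition 4.2.** *If every weight vector can be $\delta$-served with delay $d$, where $\delta\ge0$, then delay $d$ permits $\mathbb E[R_T]\le\delta T+\mathcal O(T^{2/3}(M\ell)^{1/3})$.*

*Proof.* The claim is trivial for $T\le M\ell$. Otherwise use $P=\lfloor T/(L+\ell)\rfloor$ periods of $L+\ell$ rounds. Both agents run gradient ascent on $\{w\in[0,1]^N:\sum_x w(x)=M\}$, which has diameter at most $\sqrt{2M}$.

In period $j$, with iterate $w_j$, they serve $(1-\frac1T)w_j+\frac M{NT}\mathbf 1$ for $L$ rounds. Let $c_j$ be the vector of state counts in these rounds. The sender picks one of the $L$ rounds uniformly and spells out its state in $\ell$ messages. The gradient $\hat c_j$ is $L$ times the indicator vector of that state.

The vectors $\hat c_j-c_j$ are martingale differences with second moment at most $L^2$. Replacing $\sum_j c_j$ by $\sum_j\hat c_j$ therefore changes the benchmark by at most $L\sqrt{MP}$ in expectation. Also $\mathbb E\langle w_j,\hat c_j\rangle=\mathbb E\langle w_j,c_j\rangle$. Hence
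$$\mathbb E[R_T]\le\delta T+3L\sqrt{MP}+P(\ell+4)+L+\ell+1 .$$
Take $L=\lceil(T\ell^2/M)^{1/3}\rceil$. □

**Theorem 4.3.** *For all $2\le M<N$, $\ \delta_0(M,N)=\frac{M-1}{2M+2}$.*

*Proof.* The lower bound is Theorem A.2 of Ananthakrishnan et al. [a], which we recall. Each message decodes to at most one state with probability above $1/2$. So nature can always choose a state in $[M+1]$ that is recovered with probability at most $1/2$, while the benchmark earns at least $\frac M{M+1}T$.

For the upper bound, put $\delta=\frac{M-1}{2M+2}$ and $p(x)=\max\{w(x)-\delta,0\}$. Start with one group for each state with $p(x)>0$. Repeatedly merge two groups whose total $p$-mass is at most one.

Suppose more than $M$ groups remain. Every two of them have mass above one, so the total exceeds $\frac{M+1}2$. But more than $M$ states then have $p(x)>0$, so the total is at most $M-(M+1)\delta=\frac{M+1}2$, a contradiction.

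Each group can thus have its own message, on which the receiver guesses each member $x$ with probability at least $p(x)$. This $\delta$-serves $w$, and Proposition 4.2 applies. □

## 5 Main Results

### 5.1 One round of delay is not enough

With delay one, a message can identify the previous state and also narrow down the current one. Nature exploits the fact that messages must be divided among candidate states in whole numbers.

**Theorem 5.1.** *For all $2\le M<N$,*
$$\frac1{4\lceil\sqrt M\rceil}-\frac1{M+1}\ \le\ \delta_1(M,N)\ \le\ \frac2{\lfloor\sqrt M\rfloor}.$$
*The lower bound is positive for $M\ge20$.*

*Proof. Lower bound.* Nature uses only the states $[M+1]$. The receiver's *view* $v$ consists of the past messages, guesses and rewards. Its coins affect the game only through its guesses. So, given the transcript, the law of its next guess depends only on $v$ and the next message $m$.

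Let $\hat\omega(v,m)$ be the guess with probability above $1/2$, if there is one. Let $vm$ be the view after message $m$, guess $\hat\omega(v,m)$ and reward $1$. Set $A_0(v)=[M+1]$, and let $A_{k+1}(v)$ consist of those $x\in[M+1]$ such that
$$\text{for every }y\in[M+1]\text{ there is an }m\text{ with }\hat\omega(v,m)=x\text{ and }y\in A_k(vm).$$

Put $a_k=\max_v|A_k(v)|$. If $a_k=0$ then $a_{k+1}=0$. Otherwise each member of $A_{k+1}(v)$ needs at least $\lceil(M+1)/a_k\rceil$ messages of its own, so
$$a_{k+1}\le\frac M{\lceil(M+1)/a_k\rceil}<a_k .$$
By induction this also gives $a_k\le M/k$ for $k\ge1$. With $q=\lceil\sqrt M\rceil$ we get $a_q\le q$, and then $a_{2q}=0$.

Divide the rounds after the first into windows of length $2q$. Suppose $k$ rounds of a window remain and the state $x$ awaiting a guess is outside $A_k(v)$. This holds at the start of every window. Nature plays a state $y$ witnessing $x\notin A_k(v)$, and the sender sends some $m$.

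- If $\hat\omega(v,m)$ is undefined or differs from $x$, the guess is wrong with probability at least $1/2$.
- Otherwise either the guess is wrong, or the view becomes $vm$ and $y\notin A_{k-1}(vm)$.

The second case cannot arise for $k=1$. So each window contains an error with probability at least $1/2$. The benchmark makes at most $T/(M+1)$ errors.

*Upper bound.* Fix $w$ and let $Q=\lfloor\sqrt M\rfloor$. A *credit* $n$ starts at $Q$. When state $x$ arrives, let $n'=\lfloor(n-1)w(x)\rfloor$. If $n'\ge1$, the symbol to be conveyed is $x$ and the credit becomes $n'$. Otherwise the symbol is $\bot$ and the credit returns to $Q$.

The agents share a list of candidates for the latest symbol, whose resulting credits sum to at most $M$. Initially the list is one dummy candidate with credit $Q$. A candidate with credit $n$ is allotted $n$ messages.

Its possible next symbols have credits at most $Q$ each and at most $(n-1)M+Q$ in total. They fit greedily into $n$ lists, since otherwise their total would exceed $(n-1)(M-Q)+M\ge(n-1)M+Q$. One message therefore identifies the previous symbol and the next list.

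We have $n-n'\le Q(1-w(x))+2$, and each $\bot$ completes a total fall of $Q$. So the number of $\bot$ symbols is at most $\sum_t(1-w(\omega_t)+2/Q)$. This $(2/Q)$-serves $w$. □

### 5.2 Two rounds of delay suffice for large message spaces

**Theorem 5.2.** *There is an absolute constant $M_0$ such that, for all $M_0\le M<N$, agents with delay two can guarantee*
$$\mathbb E[R_T]\in\mathcal O\big(T^{2/3}(M\log_MN)^{1/3}\big)$$
*against every adaptive nature. In particular, $\delta_2(M,N)=0$.*

*Proof sketch.* We $0$-serve every $w$. The agents work in cycles. A cycle begins with the sender ahead of the receiver's guesses, and this lead lets them temporarily convey more than $M$ different symbols. When the lead runs out they fall back on $M$ symbols. The next omitted state causes one error. The zero reward tells the receiver to reinterpret the last message, which restores the lead.

The cycle must last long enough to pay for that error. In the tightest case, a lead of size $D$ shrinks at a rate proportional to $(1+D)^2$, and a cycle earns
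$$\frac13+\int_{1/3}^\infty\frac{\mathrm dD}{(1+D)^2}=\frac{13}{12}$$
times what it needs. The first term comes from an integer code used for $D\le1/3$. Appendices A.1–A.3 contain the full proof. □

### 5.3 Bounded regret on the original hard instance

The surplus in each cycle can also pay for learning.

**Theorem 5.3.** *For $M\ge M_0$ and $N=M+1$, there are deterministic agents with delay two, not depending on $T$, such that every state sequence satisfies*
$$R_T\le10^4M\ln(M+1)+2\qquad\text{for all }T.$$

The proof, in Appendix A.4, updates $w$ once per cycle with a learning rate independent of $T$.

## 6 Discussion and Concluding Remarks

For large message spaces, the impossibility of learning against an adaptive nature survives exactly one round of delay.

Our constant $M_0$ is enormous. We have not optimized it, and we do not determine the threshold for small $M$. We also do not know whether bounded regret is possible at delay two for all $N$. Finally, our protocols are explicitly designed. It would be interesting to know whether generic learners can discover a similar use of delay.

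## A Full proofs of the results for delay two

Throughout, $M$ exceeds a sufficiently large absolute constant, $w$ is a weight vector, and $\beta=10^{-5}$.

### A.1 Machines and their implementation

A *machine* is a directed graph, with loops and parallel edges allowed. Each node $h$ has a *demand* $D(h)>0$, which measures the sender's lead. It has at least one outgoing edge, and its outgoing edges carry disjoint nonempty sets of states, called *letters*. A set with more than one state is *mixed*.

We unfold the machine into a tree of paths, so a node has one *child* per letter. Write $\operatorname{ch}h$ for the set of children of $h$, and $D(A)$ for the total demand of a set $A$ of nodes. A node of demand $n/M$, for an integer $1\le n\le M$, has *level* $n$. We use two kinds of node.

- A node $h$ is *loose* if each child has demand at most $D(h)$ and
$$D(\operatorname{ch}h)+1\le D(h)\,(M-D(h)).\tag{1}$$
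- A node of level $n$ is *exact* if, for each integer $0\le i\le n$, its children can be divided into two sets of demand at most $i$ and at most $n-i$.

A node of level $1$ is exact if its children's levels sum to at most $M$. A node of level $n$ is exact if at most $M-1$ children have level $n$ and
$$\text{(sum of the children's levels)}+\text{(largest child level other than }n)\le nM.\tag{2}$$
To see this, take two containers of capacities $iM$ and $(n-i)M$. They can hold $\lfloor iM/n\rfloor+\lfloor(n-i)M/n\rfloor\ge M-1$ children of level $n$. After placing those, add other children to the first container until one does not fit. By (2), the rest fit in the second.

A *list* is a set $S$ of tree nodes of equal depth whose *size* $\sum_h\lceil D(S\cap\operatorname{ch}h)\rceil$ is at most $M$.

**Lemma A.1** (Packing). *Let $A$ be a nonempty set of loose or exact nodes of equal depth. Their children can be partitioned into at most $\lceil D(A)\rceil$ lists.*

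*Proof.* Process the loose nodes first, in nonincreasing order of demand. Add their children one at a time to an open list. When a child does not fit, close the list and open another.

Give each child $h'$ of $h$ the charge $D(h')/(M-D(h))$, and give the last child an extra $1/(M-D(h))$. By (1), the charges of the children of $h$ total at most $D(h)$.

Suppose a list is closed because a child of $h$ does not fit. Let $\sigma$ be the size contributed by earlier parents, and let $\pi$ be the demand of the children of $h$ already in the list. Since $\sigma$ and $M$ are integers, $\sigma+\pi>M-D(h)$. Each of those earlier parents has demand at least $D(h)$ and has its last child in this list. So the list has charge at least $(\sigma+\pi)/(M-D(h))>1$.

Likewise, the final open list has charge at least its size divided by $M$. Count $M$ used slots for each closed list, and count its size for the open list. So far the number of used slots is at most $M$ times the demand of the loose nodes.

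Now process the exact nodes, using $n$ slots for a node of level $n$. If the open list has only $i<n$ slots left, divide the children between those $i$ slots and $n-i$ slots of a new list. In total at most $M\,D(A)$ slots are used, and only the last list has unused slots. □

A machine has two *roots* $g$ and $g^+$, possibly equal, and a possibly empty set $Z$ of *named* states. A run starts at a root and reads $\omega_1,\omega_2,\dots$ as follows.

- If the state $x$ lies in a letter $a$ of the current node, the run follows that letter. The *gain* is $w(x)/w(a)-w(x)$.
- Otherwise $x$ is *dropped* and the gain is $-w(x)$. The run restarts at $g^+$ if $x\in Z$, and at $g$ if not.

Call a node *clear* if its mixed letters lead to exact children whose levels sum to at most $M/2$. A machine is *admissible* if every node is loose or exact and the following hold.

1. $D(g)\le1/3$, $D(g^+)\le99$ and $|Z|\le M/2000$. The roots and their children drop nothing.
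2. Every node that drops a state is clear.
3. Every node that drops a named state has level $1$, and is entered only by singleton letters from clear nodes.

**Lemma A.2** (Implementation). *If the cumulative gain of an admissible machine is always at least $-1$, then $w$ can be $0$-served with delay two.*

*Proof.* Call round $t+2$ *step* $t$. In this step the sender knows $\omega_{t+2}$ and the receiver guesses $\omega_t$. Let $h_t$ be the tree node reached after reading $\omega_t$.

*Ordinary steps.* Before step $t$, the agents share a list $S$ containing $h_{t+1}$. The parents of its members are the *candidates*. They are siblings, or a single root.

Allot $\lceil D(S\cap\operatorname{ch}h)\rceil$ messages to each candidate $h$. By Lemma A.1, these messages can name the lists in a partition of the children of the nodes in $S\cap\operatorname{ch}h$. The sender sends the message of $h_t$ that names the list containing $h_{t+2}$. The receiver learns $h_t$ and draws its guess from the letter leading to $h_t$, in proportion to $w$.

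To start, round $1$ names the list containing $h_1$, among at most $99$ lists of children of the root. Step $0$ involves no guess.

*Alarms.* A message is *safe* if it is unallotted, or is allotted to a candidate entered by a singleton letter. An *alarm* is an unallotted message, or a safe message followed by reward $0$. The receiver observes alarms, and ordinary steps never cause one.

An exact candidate of level $n$ is allotted at most $n$ messages. So when the candidates are children of a clear node, at least $M/2\ge\lceil M/3\rceil+198|Z|$ messages are safe. Both agents enumerate them in increasing order.

Suppose $\omega_s$ is dropped. In step $s-2$, the sender pretends that $h_s$ is some child of $h_{s-1}$. There are then two cases.

*If $\omega_s\notin Z$,* the sender keeps pretending in step $s-1$. In step $s$ the candidates are children of $h_{s-1}$. None of their letters contains $\omega_s$, so every safe message causes an alarm. Since $D(\operatorname{ch}g)\le MD(g)\le M/3$, the grandchildren of $g$ form at most $\lceil M/3\rceil$ lists. The sender uses one of the first $\lceil M/3\rceil$ safe messages to name the list containing $h_{s+2}$. Step $s+1$ is ordinary.

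*If $\omega_s\in Z$,* the sender raises the alarm in step $s-1$. The children of $g^+$ form at most $99$ lists. Reserve two further safe messages for each pair consisting of a named state and one of these lists. The true candidate $h_{s-1}$ has only one message, and every other safe message causes an alarm. So the sender can announce both $\omega_s$ and the list containing $h_{s+1}$. Step $s$ is then ordinary, with sole candidate $g^+$ and guess $\omega_s$. The agents lose the certain reward for $\omega_{s-1}$ and win the reward for $\omega_s$ instead.

By condition 1, the next drop occurs no earlier than time $s+3$, so these procedures do not overlap. At most one exchange of rewards is cut off by the horizon. Hence
$$\mathbb E[H_L]\ge\mathbb E\sum_{t\le L-2}\big(w(\omega_t)+\text{gain}_t\big)-1\ge\mathbb E\sum_{t\le L}w(\omega_t)-4.\qquad\square$$

### A.2 Three building blocks

A letter *pays* $p$ if each of its states has gain at least $p$. Letters of weight at most one pay $0$, and a singleton $\{x\}$ pays $1-w(x)$.

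**Lemma A.3** (Splitting). *A mixed set of weight at most one, whose states all weigh at least $p$, can be split into two letters that each pay $p/2$.*

*Proof.* A letter of weight at most $2/3$ gives each member $x$ a gain of at least $w(x)/2$. If some state weighs more than $2/3$, isolate it. It pays $p$, and the rest weighs less than $1/3$.

Otherwise sort by decreasing weight and cut after the shortest prefix holding a third of the total. Both parts are nonempty and weigh at most $2/3$. □

**Lemma A.4** (Ladder). *Let $j\ge1$ and $\rho\ge2$ be integers. Take at most $M-j$ "free" letters that pay $0$, and at most $(\rho-1)j$ "paying" letters that pay $p$. Above a node of level $n_0$, add nodes of levels $n_0\rho,\dots,n_0\rho^k\le M$. At each added node, free letters loop and paying letters move down one node. Then the added nodes are exact, and every path from top to bottom gains at least $kp$.*

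*Proof.* At level $n$, the left side of (2) is at most $(M-j)n+((\rho-1)j+1)n/\rho\le Mn$. A path from top to bottom uses $k$ paying letters. □

**Lemma A.5** (Descent with small payments). *Let $\theta>0$ and let $r\ge2$ be an integer. Take $M$ singleton letters with values $\epsilon_1\ge\dots\ge\epsilon_M\ge0$, and at most $r$ further letters with value $0$. Suppose $\epsilon_1\le\beta\theta$ and $\sum_i\epsilon_i\ge r\theta/2$. Above a node of level $1$, one can add loose or exact nodes with these letters so that:*

- *the further letters always loop;*
- *among the added nodes, only one, of level $2$, leads to the level-$1$ node;*
- *from a node $g$ with $D(g)\le1/3$, every path to level $2$ has value at least $0.3\theta$;*
- *from a node $g^+$ with $D(g^+)=99$, every path to level $2$ has value at least $1.06\theta$.*

*Proof. Lower part.* Add one node of each level $2,\dots,n_1$, where $n_1=\lfloor M/(r+1)\rfloor$, and let $g$ be the highest. The hypotheses give $M\ge r/(2\beta)$, so $n_1\ge3$.

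At level $n$, the first $(r+1)n$ singletons lead to level $n-1$ and all other letters loop. At most $M-1$ letters loop. The left side of (2) is at most $(M+r)n-(r+1)n+n-1<Mn$, so the node is exact.

By monotonicity of the $\epsilon_i$, a path from $g$ to level $2$ has value at least
$$\sum_{n=3}^{n_1}\epsilon_{(r+1)n}\ \ge\ \frac1{r+1}\sum_{i\ge3(r+1)}\epsilon_i\ \ge\ \frac{r\theta}{2(r+1)}-3\beta\theta\ \ge\ 0.333\,\theta .$$

*Upper part.* For each $y\in[0.01,0.749]$, add a node of demand $D=1/y-1$. Let $g^+$ be the node $y=0.01$. Singleton $i$ moves from $y$ to $y+u_i$, where $u_i=1.01\epsilon_i/\theta\le y/100$. If $y+u_i>0.749$, it moves to $g$ instead, and then $D(g)\le1/3\le1/(y+u_i)-1$.

In either case singleton $i$ lowers the demand by at least
$$\frac{u_i}{y(y+u_i)}\ge\frac{\epsilon_i}\theta(1+D)^2 .$$
The children therefore have total demand at most
$$(M+r)D-\tfrac r2(1+D)^2\le MD-D^2-1,$$
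which is (1). A path from $g^+$ to $g$ has value at least $0.739\theta/1.01\ge0.731\theta$. Adding the lower part completes the proof. □

### A.3 Proof of Theorem 5.2

By Proposition 4.2 and Lemma A.2, it suffices to build, for each $w$, an admissible machine whose cumulative gain is always at least $-1$. Except in Case 2, we take $Z=\emptyset$ and $g^+=g$.

Sort the states by decreasing weight. Cut this order greedily into maximal consecutive *bins* $B_1,B_2,\dots$ of weight at most one, and call $1-w(B_i)$ the *deficit* of $B_i$. If there are exactly $M$ bins, a single level-$1$ node with the bins as loops suffices. So assume there are more. We use two facts.

**(F1)** Every bin except the last has deficit smaller than the weight of the next state. Its deficit is thus below $1/2$ and below the weight of each of its members.

**(F2)** Among $B_1,\dots,B_M$, the singletons come first, with nondecreasing deficits. This holds because, once two states fit together, any two later states do.

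**Case 1: more than $M/2$ of $B_1,\dots,B_M$ are mixed.**

Put $n^*=41^{20}$, and let $\theta$ be the weight of the first state after $B_{M-n^*}$. Create a level-$1$ node at which $B_1,\dots,B_{M-n^*}$ loop. All remaining states form one more letter, which leads to a node $g$ of level $n^*$. The level-$1$ node is exact, and this last letter has gain at least $-\theta$.

Connect $g$ back to the level-$1$ node by a ladder. Its paying letters are the singleton bins of deficit at least $\theta/10$, together with the two parts (Lemma A.3) of each mixed bin whose states all weigh at least $\theta/10$. They pay $\theta/20$. There are at most $2M$ bins by (F1), so there are at most $4M$ paying letters.

The other bins are the free letters. Each, except possibly the last bin, weighs more than $0.9$. At least $M/2-n^*$ bins of weight above $1/2$ are not free. So the number of free letters is at most
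$$(3M/4+n^*/2)/0.9+1\le0.85M .$$
Lemma A.4 applies with $j=\lceil M/10\rceil$, $\rho=41$ and $k=20$. Each passage down the ladder gains at least $\theta$, which covers the next return to $g$. Nothing is dropped.

**Notation for the remaining cases.**

Now at most $M/2$ of the first $M$ bins are mixed. Call the states after $B_M$ the *tail*. Let $z$ be its first state, and put $\theta=w(z)$. The *base* is a level-$1$ node at which $B_1,\dots,B_M$ loop and the tail is dropped. It is exact and clear.

Define $\Gamma$ as a sum over $B_1,\dots,B_{M-1}$, to which a singleton contributes its deficit and a mixed bin contributes $1/2$. The weight of the tail equals the total deficit of the first $M$ bins. By (F1), the deficit of $B_M$ is below $\min\{\theta,1/2\}$. Therefore
$$w(\text{tail}\setminus\{z\})<\Gamma,\qquad\text{and the tail has at most }2\Gamma+2\text{ bins.}\tag{3}$$
In particular $\Gamma>0$. Let $K=2\lceil e^{100}\rceil$.

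**Case 2: $\Gamma<K\theta$, and $B_M$ is a singleton of deficit at most $\beta\theta$.**

By (F2), each of the first $M$ bins is a singleton of deficit at most $\beta\theta$. Merge tail bins as long as two have total weight at most one. Let $r$ be the number of resulting groups, or $2$ if there is only one.

The tail weighs at least $r\theta/2$. For $r=2$ this holds because it contains $z$. For $r>2$ it holds because every two groups together weigh more than one.

Apply Lemma A.5 above the base, with the deficits as values and the groups as further letters. Let $Z$ consist of the tail states heavier than $0.3\theta$. By (3), $|Z|\le4(K+1)$ and $r\le2K+2$. So the level-$2$ node is clear, and the machine is admissible for large $M$.

A named drop costs at most $\theta$ and is followed by a gain of at least $1.06\theta$ before the next drop. Any other drop costs at most $0.3\theta$ and is followed by a gain of at least $0.3\theta$ before the next drop. Only the last drop can go unpaid, so the cumulative gain is at least $-1$.

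**Case 3: all other weight vectors.**

Put $\tau=\min\{\theta,\Gamma/K\}$. We build a lower part leading from a node $v$ to the base, and an upper part leading from $g$ to $v$.

*The lower part.* If $\tau=\theta$, let $v$ be the base.

Otherwise $\Gamma<K\theta$, so $B_M$ is mixed or has deficit above $\beta\theta$. In the first event $\theta\le1/2$, and in the second $1-\theta>\beta\theta$. Either way, every singleton from the tail pays $\beta\theta$. Build a ladder above the base as follows.

- The free letters are $B_1,\dots,B_{M-1}$.
- The paying letters are $B_M$ (split if mixed), $\{z\}$, and one singleton for each other tail state heavier than $\tau$.
- The remaining tail states are dropped.

The paying letters pay $\beta\theta$, and by (3) there are at most $K+3$ of them. Use $j=1$, $\rho=K+4$ and $k=1/\beta$, and let $v$ be the top node.

The levels in this ladder are bounded by an absolute constant. Since $\Gamma<K$, each node has at most $2K+2$ mixed letters, so it is clear for large $M$. Drops inside the ladder cost at most $\tau$, and a path from $v$ to the base gains at least $\theta$.

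*The upper part.* This part drops nothing, and every path through it will gain at least $\tau$. Call a bin $B_i$ with $i<M$ *thin* if it is a singleton of deficit at most $\tau/100$.

(a) Suppose the thin bins have total deficit at least $\Gamma/10$. For each $b\in(0,\tau]$, create a node of demand
$$D=\tfrac14e^{100(b/\tau-1)},$$
and let $g$ be the node $b=\tau$. The letters are all the bins. A thin bin of deficit $\epsilon$ leads to $b-\epsilon$, or to $v$ if $b-\epsilon\le0$. The other bins loop.

For large $M$ we have $D(v)\le e^{-101}/4$. So a thin bin multiplies the demand by at most $e^{-100\epsilon/\tau}\le1-50\epsilon/\tau$. By (3), the children have total demand at most
$$D\,(M+2\Gamma+2-5\Gamma/\tau)\le D\,(M+2-3K),$$
where we used $\tau\le1$ and $\Gamma/\tau\ge K$. Since $D+1/D\le1+4e^{100}\le3K-2$, inequality (1) holds. Reaching $v$ gains at least $\tau$.

(b) Otherwise, the number $J$ of bins among $B_1,\dots,B_{M-1}$ that are not thin satisfies $J>1.8\Gamma$. By (F2), $B_M$ is mixed or has deficit above $\tau/100$. As before, every singleton from the tail then pays $\tau/100$.

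Take as paying letters these $J+1$ bins (split if mixed), $\{z\}$, and one singleton for each other tail state heavier than $0.4$. They all pay $\tau/100$. Their number is at most $2(J+1)+1+2.5\Gamma\le7J$.

The rest of the tail packs greedily into at most $\lceil\Gamma/0.6\rceil$ sets of weight at most one. These sets and the thin bins are the free letters. Their number is at most
$$M-1-J+\lceil\Gamma/0.6\rceil\le M-J/14 .$$
Apply Lemma A.4 above $v$ with $j=\lceil J/14\rceil$ and $\rho=k=100$, and let $g$ be the top node. Its level is bounded by an absolute constant, and reaching $v$ gains at least $\tau$.

In both (a) and (b) the machine is admissible for large $M$. Since the most recent restart, a run has gained at least $\tau$ before any drop in the lower ladder, and at least $\theta$ before any drop at the base. The cumulative gain is therefore never negative.

Every requirement that $M$ be large was independent of $N$ and $w$, which proves the regret bound. A constant state sequence has nonnegative regret, so $\delta_2(M,N)=0$. □

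### A.4 Proof of Theorem 5.3

Let $N=M+1$ and $\eta=1/(10^4M)$. The agents keep common counters $C_x$, initially zero. A *cycle* consists of the states read after one restart, up to and including the next drop.

At the start of a cycle, let $p$ be the probability vector with $p_x\propto e^{-\eta C_x}$, and put $w=\mathbf 1-p$. Let $z$ maximize $p$, with a fixed rule for ties, and put $\theta=1-p_z$. All letters will be singletons, so the agents are deterministic. The base drops only $z$, which is named, and every cycle starts at $g^+$.

Call $x$ *significant* if $p_x\ge\theta/(100M)$. We choose the machine so that the significant states read strictly before the move into the base have total $p$-mass at least $1.04\theta$.

- If some $y\ne z$ has $p_y\ge\beta\theta/2$, use a ladder with paying letters $\{y\}$ and $\{z\}$, and with $j=1$, $\rho=3$, $k=3/\beta$. Both states are significant for large $M$. The first $k-1$ downward moves give enough mass.
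- Otherwise give each $y\ne z$ the value $p_y$ if it is significant and $0$ if not. The values total some $\theta'\ge0.99\theta$, and each is at most $\beta\theta'$. Apply Lemma A.5 with $\theta'$, $r=2$ and the further letter $\{z\}$. It gives mass at least $1.06\theta'\ge1.04\theta$.

Mark the significant states of the cycle, in order, until their mass reaches $1.04\theta$. At most $104M$ occurrences are marked. Let $X_x$ be the number of marked occurrences of $x$. At the drop, add $X_x+\mathbb 1\{x=z\}$ to each $C_x$.

In the protocol of Lemma A.2, the receiver misses only the state just before the drop, and that state is unmarked. So at the alarm the receiver can compute the new counters and the new machine. The restart can therefore use the root of the new machine.

Let $F$ be the number of completed cycles, and consider $\Psi=\sum_xe^{\eta(F-C_x)}$. Put $Y_x=\mathbb 1\{x\ne z\}$. We have $e^u\le1+u+u^2$ for $|u|\le1$, and $(Y_x-X_x)^2\le Y_x+104MX_x$. So a cycle multiplies $\Psi$ by
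$$\sum_xp_xe^{\eta(Y_x-X_x)}\le1+\eta(1+\eta)\theta-\eta(1-0.0104)\cdot1.04\,\theta\le1 .$$
Hence $\Psi\le M+1$ at all times, which gives $F-\min_xC_x\le\eta^{-1}\ln(M+1)$.

The agents lose one reward per completed cycle and at most two more at the horizon. Each $C_x$ is at most the number of occurrences of $x$, so the benchmark loses at least $\min_xC_x$ rewards. Thus $R_T\le10^4M\ln(M+1)+2$. □
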